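# Augmented Lagrangian methods with a gradient stopping test: summable tolerances are not enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for augmented Lagrangian methods in fully convex composite optimization usually bound the optimality gap of each subproblem, whereas implementations tend to bound the norm of its gradient. We study what survives this replacement for finite-dimensional problems with a stationary minimizer.

For every $p>0$, we construct three smooth convex inequalities in $\mathbb R^3$ with a Slater point on which the method fails. With a constant penalty parameter, tolerances $\varepsilon_k$ of order $k^{-p}$, and warm-started steepest descent with exact line search, the constraint violation never decreases and the multipliers cycle.

We then identify the exact requirement for a constant penalty parameter and nonincreasing summable tolerances. The multipliers of the classical method converge, for all problems and all warm-started inner solvers with sufficient decrease, if and only if $\sum_{j\ge k}\varepsilon_j=O(\varepsilon_k)$. Sufficiency needs no boundedness of iterates or solutions. With tolerances scaled by the penalty parameter, it extends to penalty reductions by bounded factors and to rigid and elastic safeguards that can reach the multipliers.

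**Keywords.** Convex composite optimization, Augmented Lagrangian methods, Inexact subproblems, Warm starts, Counterexamples

**MSC.** 49M37, 65K05, 90C25

## 1 Introduction

We study the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \Phi(x):=f(x)+g(c(x)) \tag{P}
$$
in the fully convex setting of De Marchi, Hoheisel, and Mehlitz [6], which is recalled in Assumption 2.2. In iteration $k$, an augmented Lagrangian method (ALM) approximately minimizes a smooth convex function $\phi_k$, the augmented Lagrangian for the current multiplier estimate and penalty parameter $\mu_k$.

The analysis in [6] follows Rockafellar [10] in requiring
$$
\phi_k(x^k)\le\inf\phi_k+\varepsilon_k,\qquad \sum_k\sqrt{\varepsilon_k/\mu_k}<\infty. \tag{1.1}
$$
If (P) has a stationary minimizer, the dual iterates then converge to a multiplier and the primal residuals vanish. This holds for the classical ALM, for a rigid safeguard that contains a multiplier, and for an elastic safeguard, see [6, Thms 4.2, 5.3, 6.2 and Cor. 5.5].

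The experiments in [6, Sec. 7] proceed differently. Each subproblem is warm-started at $x^{k-1}$, the tolerance is repeatedly halved, and the inner solver is stopped by the test
$$
\|\nabla\phi_k(x^k)\|\le\varepsilon_k. \tag{1.2}
$$
We ask how far the theorems of [6] can be extended to this form of the method.

The convex convergence results known to us use a different test or additional structure. Andrews et al. [2] work with optimality gaps. Gradient tests are justified in [10] for the proximal method of multipliers, whose subproblems are strongly convex. The closest result is due to Eckstein [7], who weights the gradient by the norm of the primal iterate. For the plain test (1.2), his approach shows that summability of $\varepsilon_k/\mu_k$ suffices provided that $\{x^k\}$ is bounded. The relative tests in [8, 9] involve an auxiliary sequence, and the complexity bounds in [11] concern linear constraints. For nonconvex programs, [4] analyzes elastic safeguarding under (1.2), with convergence results about primal accumulation points.

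A convex function with unbounded sublevel sets can have small gradients at points that are far from optimal [3, 12]. Thus, (1.2) cannot work for arbitrary inner solvers, see Example 3.4. This observation does not settle the behavior of a warm-started descent method, which can only travel far by decreasing $\phi_k$.

**Contributions.** Our first contribution is a *counterexample with a standard deterministic inner solver* (Theorem 4.1). For a constant penalty parameter and tolerances of any polynomial order, the ALM with warm-started steepest descent and exact line search fails on a smooth convex feasibility problem that satisfies Slater's condition. The multiplier updates restore the decrease achieved by the inner solver, and this drives the iterates along a spiral into ever flatter regions. As in the counterexamples of Bolte and Pauwels [5], we prescribe a trajectory and then interpolate convex data.

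Second, we prove a *convergence theorem without boundedness assumptions* (Theorem 3.2). It applies to warm-started solvers with sufficient decrease whenever
$$
\exists\, C_{\rm G}>0\ \ \forall k\ge0:\qquad \sum_{j\ge k}\frac{\varepsilon_j}{\mu_j}\le C_{\rm G}\,\frac{\varepsilon_k}{\mu_k}. \tag{G}
$$
For instance, $\varepsilon_k=\mu_k\kappa^k$ is admissible for every $\kappa\in(0,1)$. The theorem covers all three methods from [6], provided that the penalty parameter is reduced by bounded factors and the safeguard can reach the multipliers.

Third, we show that *(G) is necessary* for the classical ALM with this class of solvers, a constant penalty parameter, and nonincreasing summable tolerances (Theorem 4.2). Condition (G) restricts the shape of the tolerance sequence and not just its size. In particular, tightening the tolerances can destroy the convergence guarantee.

**Roadmap.** Section 2 collects preliminaries. The method and its convergence theorem are presented in Section 3, and the lower bounds follow in Section 4. Section 5 lists open questions. Table 1.1 summarizes the results.

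| inner solver | tolerances | outcome | result |
|---|---|---|---|
| sufficient decrease | satisfying (G) | convergence | Theorem 3.2 |
| merely monotone | any positive sequence | limit need not be a multiplier | Example 3.4 |
| exact steepest descent | nonincreasing, of order $k^{-p}$ | infeasibility can persist | Theorem 4.1 |
| sufficient decrease | nonincreasing, summable, violating (G) | multipliers can diverge | Theorem 4.2 |

*Table 1.1: The classical ALM with constant penalty parameter, warm starts, and test (1.2).*

## 2 Notation and preliminaries

### 2.1 Fundamentals

All norms are Euclidean. For a nonempty, closed, convex set $K$, the symbols $\Pi_K$, $\operatorname{dist}_K$, and $\delta_K$ denote its projection, distance function, and indicator. The conjugate of $g$ is $g^*$, so $\delta_K^*$ is the support function of $K$. Positive parts $(\cdot)_+$ are taken componentwise.

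We will need a smooth version of a maximum of affine functions. The routine proof is given in Appendix A.

**Lemma 2.1.** *Let $\mathcal A$ be a countable family of affine functions on $\mathbb R^n$ that contains the constant $-2$. Suppose that, on each bounded set, all but finitely many members are at most $-3$. Given numbers $\eta_A\in(0,1/2]$ for $A\in\mathcal A$, there is a convex $C^\infty$ function $h$ with*
$$
\max_{A\in\mathcal A}A\le h\le\max_{A\in\mathcal A}(A+\eta_A).
$$
*Moreover, $h$ coincides with a member $A_0$ near every point $x$ at which $A_0(x)>A(x)+\eta_A$ holds for all other members $A$.*

### 2.2 Lagrangian framework

Our standing assumption is the regular case of [6, Assumption 3.1]. Recall that
$$
\operatorname{hzn}g:=\{v\mid g(z+v)\le g(z)\text{ for all }z\in\operatorname{dom}g\}.
$$

**Assumption 2.2.**

- The function $f\colon\mathbb R^n\to\mathbb R$ is convex and $C^1$.
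- The function $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (lsc), and convex.
- The map $c\colon\mathbb R^n\to\mathbb R^m$ is $C^1$, and $c(tx+(1-t)x')-tc(x)-(1-t)c(x')\in\operatorname{hzn}g$ for all $x,x'$ and $t\in[0,1]$.
- Some minimizer $\bar x$ of (P) is stationary, i.e., $\nabla f(\bar x)+c'(\bar x)^\top\bar y=0$ for some multiplier $\bar y\in\partial g(c(\bar x))$.

Let $X^\star$ be the solution set and $\Phi^\star$ the minimal value, and put
$$
F(x,u):=f(x)+g(c(x)-u).
$$
We use the following facts from [6, Sec. 3]. The function $F$ is proper, lsc, and convex, and $\langle y,c(\cdot)\rangle$ is convex for each $y\in\operatorname{dom}g^*$. All minimizers share one multiplier set $Y^\star$, and
$$
y\in Y^\star\quad\iff\quad F(x,u)+\langle y,u\rangle\ge\Phi^\star\ \text{ for all }x,u. \tag{2.1}
$$

For $\mu>0$, the augmented Lagrangian
$$
\mathcal L_\mu(x,y):=\min_u\Big\{F(x,u)+\langle y,u\rangle+\frac{\|u\|^2}{2\mu}\Big\} \tag{2.2}
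$$
is convex and $C^1$ in $x$. The minimum is attained at $u=c(x)-z$, where $z=\operatorname{prox}_{\mu g}(c(x)+\mu y)$. The updated multiplier and the gradient are
$$
\begin{aligned}
y^+&:=y+u/\mu=\operatorname{prox}_{g^*/\mu}(y+c(x)/\mu),\\
v&:=\nabla_x\mathcal L_\mu(x,y)=\nabla f(x)+c'(x)^\top y^+.
\end{aligned} \tag{2.3}
$$
Since $y^+\in\partial g(z)$ and $f+\langle y^+,c(\cdot)\rangle$ is convex,
$$
F(x',u')\ge F(x,u)+\langle v,x'-x\rangle-\langle y^+,u'-u\rangle\qquad\text{for all }x',u'. \tag{2.4}
$$

### 2.3 Distance to the solution set

The next lemma says that nearly optimal points can move away from $X^\star$ only sublinearly. It relies on finite dimensionality.

**Lemma 2.3.** *Let Assumption 2.2 hold, fix $\bar x\in X^\star$ and $\bar y\in Y^\star$, and set*
$$
H(x,u):=F(x,u)+\langle\bar y,u\rangle-\Phi^\star+\|u\|.
$$
*For every $\alpha>0$, there is $C_\alpha>0$ such that*
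$$
\operatorname{dist}_{X^\star}(x)\le\alpha\|x-\bar x\|+C_\alpha(1+H(x,u))\qquad\text{for all }x,u.
$$

*Proof.* The function $H$ is convex and lsc. By (2.1), it satisfies $H(x,u)\ge\|u\|$, and its zero set is $X^\star\times\{0\}$.

Suppose that, for each $j\ge1$, some pair $(x_j,u_j)$ violates the estimate with $C_\alpha=j$. Then $r_j:=\|x_j-\bar x\|>j(1+H(x_j,u_j))$. Hence $r_j\to\infty$ and $u_j/r_j\to0$, and we may assume that $(x_j-\bar x)/r_j\to d$. For fixed $t>0$ and large $j$, convexity gives
$$
H\big(\bar x+t(x_j-\bar x)/r_j,\ tu_j/r_j\big)\le tH(x_j,u_j)/r_j\le t/j.
$$
Thus $\bar x+td\in X^\star$ for all $t>0$. Consequently, $\operatorname{dist}_{X^\star}(x_j)\le\|x_j-\bar x-r_jd\|=o(r_j)$, which contradicts $\operatorname{dist}_{X^\star}(x_j)>\alpha r_j$. ∎

## 3 ALM with a gradient stopping test

### 3.1 The method

**Algorithm 3.1.** Choose $x^{-1}\in\mathbb R^n$, $y^0\in\mathbb R^m$, $\mu_0>0$, and $\beta,\sigma\in(0,1)$. For $k=0,1,\dots$:

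1. Set $\hat y^k:=\Pi_{Y_k}(y^k)$ and $\phi_k:=\mathcal L_{\mu_k}(\cdot,\hat y^k)$, and pick $\varepsilon_k>0$.
2. Start from $w:=x^{k-1}$. While $\|\nabla\phi_k(w)\|>\varepsilon_k$, replace $w$ by a point $w^+$ with
$$
\phi_k(w)-\phi_k(w^+)\ge\sigma\|\nabla\phi_k(w)\|\,\|w^+-w\|. \tag{3.1}
$$
Call the final point $x^k$.
3. Set $z^k:=\operatorname{prox}_{\mu_kg}(c(x^k)+\mu_k\hat y^k)$, $u^k:=c(x^k)-z^k$, and $y^{k+1}:=\hat y^k+u^k/\mu_k$.
4. Pick $\mu_{k+1}\in[\beta\mu_k,\mu_k]$.

The sets $Y_k$ distinguish the three variants of [6]. Below, $Y_{\rm sg}$ is compact and convex.

- *Classical:* $Y_k=\mathbb R^m$.
- *Rigid:* $Y_k=Y_{\rm sg}$. We assume that $Y_{\rm sg}\cap Y^\star\ne\emptyset$.
- *Elastic:* $Y_k=\rho_kY_{\rm sg}$ with $\rho_0=1$ and parameters $\theta\in(0,1)$, $\eta\in(\beta,1)$. If $k=0$ or $\|u^k\|\le\theta\|u^{k-1}\|$, then $\mu_k$ and $\rho_k$ are kept. Otherwise, they are multiplied by $\beta$ and $\eta/\beta$, respectively. We assume that $0\in Y_{\rm sg}$ and $Y^\star\subseteq\bigcup_{\rho>0}\rho Y_{\rm sg}$.

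Condition (3.1) is the descent condition of Absil et al. [1]. It holds for Armijo and Wolfe line searches whose directions make a uniformly acute angle with the negative gradient.

By a *run* we mean an execution in which every inner loop terminates. Runs exist: $\phi_k$ is bounded below by (2.1), so gradient descent with Armijo backtracking passes the test after finitely many steps. Summing (3.1) over the inner loop shows that every run satisfies (1.2) and
$$
\sigma\varepsilon_k\|x^k-x^{k-1}\|\le\phi_k(x^{k-1})-\phi_k(x^k). \tag{3.2}
$$

### 3.2 Convergence analysis

The first step of the following proof is a duality estimate of the kind used in [7]. The new part combines (3.2) with Lemma 2.3 to show that the weighted summability required in [7] holds automatically under (G).

**Theorem 3.2.** *Let Assumption 2.2 hold, and consider a run of the classical, rigid, or elastic variant of Algorithm 3.1 that satisfies (G). Then $\{y^k\}$ converges to a point of $Y^\star$, and*
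$$
c(x^k)-z^k\to0,\qquad f(x^k)+g(z^k)\to\Phi^\star,\qquad \sum_k\frac{\varepsilon_k}{\mu_k}\|x^k\|<\infty.
$$
*Every accumulation point of $\{x^k\}$ solves (P).*

*Proof.* Fix $\bar x\in X^\star$ and $\bar y\in Y^\star$, with $\bar y\in Y_{\rm sg}$ in the rigid case. Set
$$
e_k:=\frac{\varepsilon_k}{\mu_k},\qquad \Delta_k:=\|y^{k+1}-\hat y^k\|,\qquad E_k:=e_k\operatorname{dist}_{X^\star}(x^k),
$$
$$
b_k:=\frac{\phi_k(x^k)-\Phi^\star}{\mu_k},\qquad G_k:=\frac{F(x^k,u^k)+\langle\bar y,u^k\rangle-\Phi^\star}{\mu_k}\ge0.
$$
Our goal is to bound $S_N:=\sum_{k=0}^NE_k$. All constants below are independent of $N$.

The sets $Y_k$ are nested, so $\hat y^k\in Y_{k+1}$. Therefore,
$$
\|\hat y^{k+1}-\hat y^k\|\le\Delta_k,\qquad \|\hat y^{k+1}-y^{k+1}\|\le\Delta_k. \tag{3.3}
$$
Furthermore,
$$
\sum_k\big(\|\hat y^k-\bar y\|^2-\|y^k-\bar y\|^2\big)_+<\infty. \tag{3.4}
$$
Indeed, if $\bar y\in Y_k$ for large $k$, only finitely many terms are nonzero. Otherwise, we are in the elastic case and $\mu_k,\rho_k$ are eventually constant. Then $\Delta_k$ decays geometrically and $\{\hat y^k\}$ is bounded, so (3.4) follows from (3.3).

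▷ *The dual iterates.* Expanding (2.2) gives
$$
b_k=G_k+\tfrac12\|y^{k+1}-\bar y\|^2-\tfrac12\|\hat y^k-\bar y\|^2. \tag{3.5}
$$
Next, use (2.4) with $(x',u')=(\Pi_{X^\star}(x^k),0)$. Since $F(x^k,u^k)+\langle y^{k+1},u^k\rangle=\phi_k(x^k)+\mu_k\Delta_k^2/2$, the test (1.2) yields
$$
D_k:=E_k-b_k\ge\tfrac12\Delta_k^2. \tag{3.6}
$$
Summing (3.5) and using (3.4), we obtain
$$
\tfrac12\|y^{N+1}-\bar y\|^2+\sum_{k=0}^N(D_k+G_k)\le C_1+S_N. \tag{3.7}
$$

▷ *The primal iterates.* For $k\ge1$, insert $u^{k-1}$ into the minimum (2.2) that defines $\phi_k(x^{k-1})$. By (3.3) and $\mu_k\le\mu_{k-1}$,
$$
\begin{aligned}
\phi_k(x^{k-1})-\phi_{k-1}(x^{k-1})
&\le\langle\hat y^k-\hat y^{k-1},u^{k-1}\rangle+\Big(\frac1{2\mu_k}-\frac1{2\mu_{k-1}}\Big)\|u^{k-1}\|^2\\
&\le\frac{\|u^{k-1}\|^2}{\mu_k}.
\end{aligned}
$$
Dividing (3.2) by $\mu_k$ and applying (3.6) gives
$$
\sigma e_k\|x^k-x^{k-1}\|\le\frac{\mu_{k-1}}{\mu_k}b_{k-1}+\frac{\mu_{k-1}^2}{\mu_k^2}\Delta_{k-1}^2-b_k\le\frac{E_{k-1}}\beta+\frac{2D_{k-1}}{\beta^2}+D_k.
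$$
The triangle inequality, (G), and (3.7) now show that
$$
\begin{aligned}
\sum_{k=0}^Ne_k\|x^k-\bar x\|
&\le C_{\rm G}\Big(e_0\|x^0-\bar x\|+\sum_{k=1}^Ne_k\|x^k-x^{k-1}\|\Big)\\
&\le C_2(1+S_N).
\end{aligned} \tag{3.8}
$$

▷ *Boundedness of $S_N$.* By (3.6),
$$
H(x^k,u^k)=\mu_k(G_k+\Delta_k)\le\mu_0(G_k+D_k+\tfrac12).
$$
Apply Lemma 2.3 with $\alpha:=1/(4C_2)$. Condition (G) makes $\{e_k\}$ summable, so $C_\alpha\mu_0e_k\le1/4$ for large $k$. For these $k$,
$$
E_k\le\alpha e_k\|x^k-\bar x\|+C_\alpha(1+\mu_0)e_k+\tfrac14(G_k+D_k).
$$
Summation together with (3.7) and (3.8) gives $S_N\le C_3+S_N/2$. Hence $\{S_N\}$ is bounded.

▷ *Convergence.* By (3.7), $\{y^k\}$ is bounded and $D_k,G_k\to0$. Thus $\Delta_k\to0$, $u^k\to0$, and $F(x^k,u^k)\to\Phi^\star$. Estimate (3.8) yields the asserted summability, and hence $\varepsilon_k(1+\|x^k\|)\to0$. Accumulation points of $\{x^k\}$ are minimizers because $F$ is lsc.

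Let $\tilde y$ be an accumulation point of $\{y^k\}$. Passing to the limit in (2.4) and using (2.1), we find $\tilde y\in Y^\star$. In the rigid case, $\Delta_k\to0$ also gives $\tilde y\in Y_{\rm sg}$. We may therefore take $\bar y=\tilde y$ in (3.4)–(3.6). These relations show that the positive increments of $\|y^k-\tilde y\|^2$ are summable. This sequence thus converges, and its limit must be zero. ∎

**Remark 3.3.** If $X^\star$ is bounded, Lemma 2.3 with $\alpha=1/2$ gives $\operatorname{dist}_{X^\star}\le C(1+H)$. The bound on $S_N$ then follows from (1.2) and $\sum_ke_k<\infty$, without (3.8). This is why the examples below have unbounded solution sets.

The next example adapts the phenomenon described in [3, 12]. It shows that $\sigma>0$ is essential.

**Example 3.4.** Let $\varphi(s,t):=\sqrt{1+s^2+t^2}-s$, and consider
$$
\operatorname*{minimize}_{\xi,s,t}\ \tfrac12\xi^2\quad\text{subject to}\quad\varphi(s,t)-1-\xi\le0.
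$$
Slater's condition holds, $\Phi^\star=0$, and $Y^\star=\{0\}$. For $\tau>0$, we have $\varphi=\tau$ on the parabola $s=(1+t^2-\tau^2)/(2\tau)$. Along it, $\nabla\varphi=(-\tau,t)/(s+\tau)\to0$ as $t\to\infty$.

Fix a positive $y^0\in Y_0$ and use only points with $\xi=y^0$ and $\varphi=1+y^0$. The augmented Lagrangian is constant on this set, and its gradient can be made arbitrarily small. Hence, if $\sigma=0$ is allowed, every positive tolerance sequence admits a run with $u^k=0$, $y^k=y^0\notin Y^\star$, and $f(x^k)=(y^0)^2/2>\Phi^\star$ for all $k$.

## 4 Lower bounds

### 4.1 Failure under polynomially decaying tolerances

In the first construction, the inner solver has no freedom of choice.

**Theorem 4.1.** *Let $\mu>0$ and $p>0$. Let $\{\varepsilon_k\}$ be nonincreasing with $C^{-1}k^{-p}\le\varepsilon_k\le Ck^{-p}$ for some $C\ge1$ and all $k\ge1$. Then there are convex $C^\infty$ functions $c_0,c_1,c_2\colon\mathbb R^3\to\mathbb R$, all negative at the origin, and a point $x^{-1}$ with the following property.*

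*Apply the classical ALM to $f=0$ and $g=\delta_{\mathbb R^3_-}$, with $y^0=0$, $\mu_k=\mu$, and steepest descent with exact line search in Step 2. The run is uniquely determined, and:*

*(i) $\max_ic_i(x^k)$ equals the same positive number for all $k$;*

*(ii) $\{y^k\}$ is eventually a nonconstant cycle that avoids the unique multiplier $0$;*

*(iii) each subproblem takes at most one step, and all steps satisfy (3.1) with a common $\sigma>0$.*

*If a given set $Y_{\rm sg}$ contains $[0,\delta]^3$ for some $\delta>0$, the data can be chosen so that the rigid variant produces the same run.*

*Proof.* For $\zeta,\tau'>0$, replace $c$ by $\zeta c(\cdot/\tau')$ and the penalty parameter $1$ by $\mu$. This multiplies primal points by $\tau'$, dual points by $\zeta/\mu$, and subproblem gradients by $\zeta^2/(\mu\tau')$. It preserves exact line searches and (3.1).

It therefore suffices to treat $\mu=1$ and tolerances $\tau\varepsilon_k$ for one value $\tau>0$ of our choice. Taking $\zeta$ small then gives the final assertion. For $\mu=1$,
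$$
\phi_k(x)=\tfrac12\|(y^k+c(x))_+\|^2-\tfrac12\|y^k\|^2,\qquad y^{k+1}=(y^k+c(x^k))_+.
$$

▷ *The spiral.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\omega$ be a primitive cube root of unity. Congruences are modulo $3$. Put $s_0:=0$ and, for $j\ge0$,
$$
r_j:=(j+1)^p,\qquad s_{j+1}:=s_j+\sqrt{(r_{j+1}-r_j)(r_j+r_{j+1}/2)},\qquad a^j:=(s_j,r_j\omega^j),
$$
$$
\vartheta_j:=\frac{r_{j+1}-r_j}{2r_j+r_{j+1}}\in(0,1),\qquad \alpha_j:=\frac{r_{j+1}-r_j}{s_{j+1}-s_j}=\sqrt{2\vartheta_j}.
$$
The ratios $r_{j+1}/r_j\le2^p$ decrease strictly, and so do $\vartheta_j$ and $\alpha_j$. The points $(s_l,r_l)$ are thus the corners of a concave polygonal line, and
$$
\Gamma_{jl}:=r_j+\alpha_j(s_l-s_j)-r_l\ge0,
$$
with equality exactly for $l\in\{j,j+1\}$.

We claim that there is $M\ge1$ such that, for all $j,l$,
$$
(1-\vartheta_0)(r_j-\alpha_js_j)\ge r_j/M,\qquad r_l\le M(r_j+\Gamma_{jl}). \tag{4.1}
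$$
To see this, note that
$$
\alpha_j\sim\sqrt{2p/3}\;j^{-1/2},\qquad s_j\sim\frac{\sqrt{3p/2}}{p+1/2}\,j^{p+1/2}.
$$
Hence $\alpha_js_j/r_j\to p/(p+\frac12)<1$. Together with $r_j-\alpha_js_j=\Gamma_{j0}+1>0$, this gives the first inequality.

The same asymptotics provide $\kappa>0$ with $\Gamma_{jl}/r_l\ge\kappa\sqrt{(l+1)/(j+1)}-1$ for all $l\ge1$. So either $\Gamma_{jl}\ge r_l$, or $r_l/r_j$ is bounded by a constant. This proves the second inequality. It also shows that $\Gamma_{jl}/r_l\to\infty$ as $l\to\infty$ for fixed $j$.

▷ *Affine pieces.* For $b\in\mathbb R^3$ with $b_0+b_1+b_2=0$, define
$$
\ell_j[b](s,w):=\tfrac23\sum_{i=0}^2b_i\langle\omega^{j+i},w\rangle-r_j-\alpha_j(s-s_j).
$$
Then $\ell_j[b](0)\le-r_j/M$ and $\|\nabla\ell_j[b]\|^2=\alpha_j^2+\frac23\|b\|^2$. Moreover,
$$
\ell_j[b](a^l)=-\Gamma_{jl}-(1-b_i)r_l\qquad\text{if }l\equiv j+i. \tag{4.2}
$$
With parameters $\lambda_j>0$ and $\delta_j\in(0,1]$ to be chosen, set
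$$
\begin{aligned}
P_j&:=1+\lambda_j\,\ell_j[1,\,-1-\vartheta_j,\,\vartheta_j],\\
Q_j&:=-1+\frac{3M}{r_j}\,\ell_j[1+\delta_j,\,1,\,-2-\delta_j].
\end{aligned}
$$
Both functions $\ell_j[\cdot]$ used here have gradient norm in $[1,4]$. Comparing first components and inner products with the three roots of unity gives
$$
\nabla P_j=\frac{\lambda_j}{r_j+r_{j+1}/2}\,(a^j-a^{j+1}). \tag{4.3}
$$

Put $\Lambda:=12\cdot2^pM$ and $\Lambda':=4C^2\Lambda$. Fix an integer $L\ge1+M\Lambda'$, and let $\tau:=4C\Lambda L^{p+1}$. Determine first all $\lambda_j$ and then all $\delta_j$ from
$$
L\|\nabla P_j\|=\tau\varepsilon_{(j+1)L},\qquad 3M(L-1)\delta_j=1-P_{j+1}(a^j). \tag{4.4}
$$
The bounds on $\varepsilon_k$ give $\Lambda\le\lambda_jr_j\le\Lambda'$. By (4.2), we have $0<1-P_{j+1}(a^j)\le\lambda_{j+1}r_{j+1}$. Consequently,
$$
0<\delta_j\le\frac1{3M^2},\qquad \|\nabla Q_j\|\le\frac{12M}{r_j}\le\frac{\Lambda}{r_{j+1}}\le\|\nabla P_{j+1}\|. \tag{4.5}
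$$

The pieces take the following values along the spiral.

| | $l\equiv j$ | $l\equiv j+1$ | $l\equiv j+2$ |
|---|---|---|---|
| $P_j(a^l)$ | $1$ if $l=j$, otherwise $<1$ | $\le-4$ | $\le-4$ |
| $Q_j(a^l)$ | $\le0$ | $-1$ if $l=j+1$, otherwise $<-1$ | $<-1$ |

The entries $\le-4$ follow from $\lambda_jr_j\ge5M$ and
$$
\Gamma_{jl}+(1-b_i)r_l\ge(1-\vartheta_0)(\Gamma_{jl}+r_l)\ge r_j/M.
$$
The entry $\le0$ follows from (4.5) and $\delta_jr_l-\Gamma_{jl}\le\delta_jMr_j$, which is a consequence of (4.1). The other entries are immediate from (4.2).

▷ *The constraints.* For $i\in\{0,1,2\}$, let $\mathcal A_i$ consist of the constant $-2$ and all $P_j,Q_j$ with $j\equiv i$. We have $P_j(0),Q_j(0)\le-4$, and their gradients tend to zero. Hence Lemma 2.1 applies to $\mathcal A_i$.

Each nonconstant member tends to $-\infty$ along $\{a^l\}$. By the table, we can thus choose the numbers $\eta_A$ so that $A(a^l)+\eta_A<1$ for $l\equiv i$ and $A(a^l)+\eta_A<-1$ for $l\not\equiv i$. The only exceptions are $P_j$ at $a^j$ and $Q_j$ at $a^{j+1}$.

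Let $c_i$ be the resulting smooth convex function, and read constraint indices modulo $3$. Then
$$
c_j=P_j\text{ near }a^j,\qquad c_j=Q_j\text{ near }a^{j+1},\qquad c_j(a^l)\le-1\text{ for }l\not\equiv j. \tag{4.6}
$$
Also $c_i(0)\le-3/2$. Thus Slater's condition and Assumption 2.2 hold, and $Y^\star=\{0\}$.

▷ *The run.* Start at $x^{-1}:=a^0$, and let $\mathbf e^j$ be the unit vector of constraint $j$. We claim that, for $k=jL+i$ with $0\le i<L$,
$$
x^k=a^j,\qquad y^{k+1}=(i+1)\mathbf e^j+(L-i-1)\mathbf e^{j-1}. \tag{4.7}
$$
Here and below, terms with index $j-1$ are omitted for $j=0$.

Given the primal points, the formula for the multipliers follows from (4.6). By (4.4) and (4.5), these points pass the test:
$$
\|\nabla\phi_k(a^j)\|=\|(i+1)\nabla P_j+(L-i-1)\nabla Q_{j-1}\|\le L\|\nabla P_j\|\le\tau\varepsilon_k.
$$
So the solver stops on reaching $a^j$ and does not move during the rest of the block.

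It remains to examine $k=(j+1)L$, where $y^k=L\mathbf e^j$. At the warm start, $\nabla\phi_k(a^j)=(L+1)\nabla P_j$, and the test fails by (4.4). By (4.3), the steepest descent ray passes through $a^{j+1}$. Near that point,
$$
\phi_k=\tfrac12(L+Q_j)^2+\tfrac12P_{j+1}^2-\tfrac12L^2.
$$
Its derivative at $a^{j+1}$ in the direction $a^j-a^{j+1}$ equals
$$
3M(L-1)\delta_j+P_{j+1}(a^j)-1=0.
$$
Since $P_{j+1}$ is nonconstant on the line, the convex function $\phi_k$ is strictly convex along it near $a^{j+1}$. Hence $a^{j+1}$ is the unique result of the line search. This proves (4.7), and with it (i) and (ii).

Finally, this step decreases $\phi_k$ by $2L-\frac12\ge L+1$, whereas
$$
\|\nabla\phi_k(a^j)\|\,\|a^{j+1}-a^j\|=(L+1)\lambda_j(2+\vartheta_j)r_{j+1}\le3\cdot2^p\Lambda'(L+1).
$$
Thus (iii) holds with $\sigma=(3\cdot2^p\Lambda')^{-1}$. ∎

For $p>2$, the same tolerances guarantee convergence when they are used in (1.1), by [6, Thm 4.2]. The failure is therefore caused by the change of test.

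### 4.2 Necessity of the geometric tail condition

A sequence violating (G) has long stretches on which it is nearly constant, but it may decay arbitrarily fast in between. We therefore need a second construction that is active only during these stretches.

Two components of the multiplier produce a slope in $\phi_k$ that stays below the tolerance for a long time. When the test finally detects it, one long descent step becomes admissible. This step ends at a slightly infeasible point, where a third component of the multiplier grows throughout the stretch.

**Theorem 4.2.** *Let $\mu_k=\mu>0$ for all $k$, and let $\{\varepsilon_k\}$ be positive, nonincreasing, and summable. If (G) fails, there is a problem satisfying Assumption 2.2, with $n=2$ and $m=3$, and a run of the classical variant of Algorithm 3.1 with $\sigma=1/128$ such that $\|y^k\|\to\infty$.*

*Proof.* Replacing $(c,g,y)$ by $(\sqrt\mu\,c,\ g(\cdot/\sqrt\mu),\ y/\sqrt\mu)$ turns $\mathcal L_1$ into $\mathcal L_\mu$. We may thus assume $\mu=1$.

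Monotonicity and summability give $k\varepsilon_k\to0$. Moreover, for each $N\ge1$ there are arbitrarily large $k$ with $\varepsilon_{k+N}\ge\varepsilon_k/2$, since otherwise (G) would hold.

▷ *Parameters.* Put $B:=512$, $q_i:=2^{-i}$, $N_i:=2^{14}(8B^2)^i$, $\tau_0:=1$, and $R_0:=0$. For $i\ge1$, choose indices $n_i$ recursively such that, with
$$
\tau_i:=\varepsilon_{n_i},\qquad\chi_i:=8\tau_i/q_i,\qquad R_i:=q_i/\chi_i,
$$
we have
$$
\varepsilon_{n_i+N_i}\ge\tau_i/2,\qquad\tau_i\le\tau_{i-1}/32,\qquad(n_i+1)\chi_iR_{i-1}\le q_i/4. \tag{4.8}
$$
Then $n_{i+1}>n_i+N_i$, the numbers $\chi_i\le1$ decrease, and $\tau_iR_i=4^{-i}/8$.

▷ *The problem.* Let $\psi\colon\mathbb R\to\mathbb R$ be the convex function that vanishes on $(-\infty,0]$, has slope $\chi_i$ on $[q_{i+1},q_i]$, and has slope $\chi_1$ on $[q_1,\infty)$. Define
$$
K:=\{(\pi,q)\mid\pi\ge\psi(q)\},\qquad h(s,t):=\tfrac12\sum_{i\ge1}\nu_i(t-q_is)_+^2,\qquad\nu_i:=\frac{\tau_i}{B^iq_iR_i}.
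$$
Since $\nu_{i+1}\le2^{-16}\nu_i$, the function $h$ is finite, convex, and $C^1$. Take
$$
f:=0,\qquad c(s,t):=(-s,\,0,\,h(s,t)),\qquad g(z):=\delta_K^*(z_1,z_2)+\delta_{\mathbb R_-}(z_3).
$$
Assumption 2.2 holds, and the origin is a minimizer with multiplier $0$.

Write $y=(\pi,q,\lambda)$ with $\lambda\ge0$. By (2.3), the update and the gradient at $(s,t)$ are
$$
(\pi^+,q^+)=\Pi_K(\pi-s,q),\qquad\lambda^+=\lambda+h(s,t),\qquad v=(-\pi^+,0)+\lambda^+\nabla h(s,t).
$$
Accordingly, $\mathcal L_1(\cdot,y)$ is a sum of two terms. The first depends only on $s$ and has derivative $-\pi^+$. The second is $\frac12(\lambda+h)^2$.

Suppose that $\pi=\psi(q)$, $q\in[q_{i+1},q_i]$, and $s\ge0$. Projection onto the corresponding edge of $K$ gives
$$
q^+=q-\kappa_is,\qquad\pi^+=\psi(q^+),\qquad\kappa_i:=\frac{\chi_i}{1+\chi_i^2}\in[\chi_i/2,\chi_i], \tag{4.9}
$$
as long as $q-\kappa_is\ge q_{i+1}$.

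In particular, suppose that $(\pi,q)$ starts at the vertex $V_i:=(\psi(q_i),q_i)$ and is updated with a fixed $s\in[0,R_{i-1}]$. By (4.8), all updates up to iteration $n_i$ satisfy
$$
3q_i/4\le q^+\le q_i,\qquad 2\tau_i\le\pi^+\le8\tau_i. \tag{4.10}
$$

▷ *The stages.* Start with $x^{-1}:=0$ and $y^0:=(V_1,0)$. At the beginning of stage $i$, which occurs no later than iteration $n_i$, the following will hold:

- The current point is $(S_{i-1},0)$ with $0\le S_{i-1}\le R_{i-1}$.
- The pair $(\pi,q)$ has been obtained from $V_i$ by updates with $s=S_{i-1}$.
- We have $0\le\lambda\le36B^{i-1}$.

These conditions hold for $i=1$ with $S_0:=0$. Each stage contains two inner steps.

▷ *The outward step.* Both $h$ and $\nabla h$ vanish at $(S_{i-1},0)$. By (4.10), the test first fails there at some iteration $k_i\le n_i$, and $\varepsilon_{k_i}<8\tau_i$.

At that iteration, choose $S_i$ such that (4.9) with $s=S_i$ gives $q^+=q_{i+1}$, and step to $w^i:=(S_i,2q_iS_i)$. Formulas (4.9) and (4.10) yield
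$$
R_i/4\le S_i-S_{i-1}\le S_i\le R_i.
$$
Put $h_i:=h(w^i)$ and $\gamma_i:=\|\nabla h(w^i)\|$. The terms of $h$ with index below $i$ vanish at $w^i$. The rapid decay of $\{\nu_j\}$ then gives
$$
\tfrac12\nu_iq_i^2S_i^2\le h_i\le\nu_iq_i^2S_i^2,\qquad \nu_iq_iS_i\le\gamma_i\le2\nu_iq_iS_i.
$$
Hence
$$
\frac{(8B)^{-i}}{256}\le h_i\le\frac{(8B)^{-i}}8,\qquad\frac{\tau_i}{4B^i}\le\gamma_i\le\frac{2\tau_i}{B^i},\qquad2q_iS_i\gamma_i\le8h_i. \tag{4.11}
$$

We verify (3.1). On $[S_{i-1},S_i]$, the function $s\mapsto\pi^+$ is affine and nonnegative, and its initial value is at least $2\tau_i$. So the first term of $\phi_{k_i}$ decreases by at least $\tau_iR_i/4=4^{-i}/32$.

At $w^i$, we have $\lambda^+\le37B^{i-1}\le B^i/8$. So the second term increases by at most $\lambda^+h_i\le4^{-i}/64$. The product of the initial gradient norm and the step length is at most $8\tau_i\cdot2R_i=2\cdot4^{-i}$. Thus (3.1) holds with $\sigma=1/128$.

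▷ *The waiting period.* The update at $w^i$ moves $(\pi,q)$ to $V_{i+1}$. For $k_i\le k\le k_i+N_i$ and $s=S_i$, relations (4.8) and (4.10) give
$$
\tau_i/2\le\varepsilon_k\le8\tau_i,\qquad0\le\pi^+\le8\tau_{i+1}\le\tau_i/4.
$$
By (4.11), $w^i$ passes the test whenever $\lambda^+\le B^i/8$, and in particular at iteration $k_i$. It fails whenever $\lambda^+>36B^i$.

While the solver rests at $w^i$, each iteration adds $h_i$ to $\lambda$, and $N_ih_i>36B^i$. So the test first fails at some iteration $l_i\in(k_i,k_i+N_i]$. At that time,
$$
B^i/8-1\le\lambda\le36B^i,\qquad \lambda^+\gamma_i>\tau_i/4\ge\pi^+.
$$

▷ *The inward step.* At iteration $l_i$, step from $w^i$ to $(S_i,0)$. This decreases $\phi_{l_i}$ by at least $\lambda^+h_i/2$. By (4.11), the product of gradient norm and step length is at most $2\lambda^+\gamma_i\cdot2q_iS_i\le16\lambda^+h_i$. Hence (3.1) holds.

The new point passes the test, because its gradient norm is $\pi^+\le\tau_i/4$. The subsequent update leaves $\lambda$ unchanged. Since $l_i<n_{i+1}$, the conditions for stage $i+1$ are met.

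The component $\lambda$ never decreases, and it is at least $B^i/8-1$ after stage $i$. Therefore $\|y^k\|\to\infty$. ∎

Theorems 3.2 and 4.2 combine into the following characterization.

**Corollary 4.3.** *Fix $\mu>0$, $\sigma\in(0,1/128]$, and a positive, nonincreasing, summable sequence $\{\varepsilon_k\}$. For the classical variant of Algorithm 3.1 with $\mu_k=\mu$, the following are equivalent:*

*(i) $\sum_{j\ge k}\varepsilon_j=O(\varepsilon_k)$;*

*(ii) for every problem satisfying Assumption 2.2 and every run, $\{y^k\}$ converges to a multiplier;*

*(iii) for every such problem and every run, $\{y^k\}$ has a bounded subsequence.*

**Remark 4.4.** The tolerances $2^{-k}$ satisfy (i), whereas the smaller tolerances $2^{-\lceil\sqrt k\,\rceil^2}$ do not. More generally, every positive sequence dominates a positive, nonincreasing, summable sequence with arbitrarily long constant stretches. Thus no requirement that merely bounds positive tolerances from above can replace (G).

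## 5 Final remarks and open questions

In the regular case, the guarantees of [6] carry over to the gradient test under (G), provided that the inner solver is warm-started, satisfies (3.1), and stops as soon as the test is met. For a constant penalty parameter, this justifies halving the tolerance in each iteration. For an adaptive penalty parameter, Theorem 3.2 applies when the ratio $\varepsilon_k/\mu_k$ is halved instead.

Both lower bounds use a constant penalty parameter. We do not know whether summability of $\varepsilon_k/\mu_k$ suffices under the adaptive update of the elastic variant. Both also use long steps, and those in Theorem 4.2 are not steepest descent steps. It remains open whether (G) is necessary for gradient descent with bounded stepsizes. Finally, our convergence proof needs a multiplier, so problems whose minimizers are all nonstationary require a separate analysis.

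## References

1. P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16:531–547, 2005.
2. R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
3. A. Auslender and J.-P. Crouzeix. Well behaved asymptotical convex functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 6 (suppl.):101–121, 1989.
4. E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.
5. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195:553–603, 2022.
6. A. De Marchi, T. Hoheisel, and P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.
7. J. Eckstein. A practical general approximation criterion for methods of multipliers based on Bregman distances. *Math. Program.* 96:61–86, 2003.
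8. J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. *Math. Program.* 141:319–348, 2013.
9. J. Eckstein and C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809, 2025.
10. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1:97–116, 1976.
11. A. Sujanani, S. Ghadimi, and H. Wolkowicz. Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170, 2026.
12. M. J. Todd. On convergence properties of algorithms for unconstrained minimization. *IMA J. Numer. Anal.* 9:435–441, 1989.

## Appendix A: Smooth maxima of affine functions

*Proof of Lemma 2.1.* Choose a convex $C^\infty$ function $\varphi\colon\mathbb R\to\mathbb R$ that vanishes on $(-\infty,-1]$, has positive derivative on $(-1,\infty)$, and satisfies $\varphi(0)=1$. On $\mathbb R^n\times(-5/2,\infty)$, define
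$$
\Theta(x,t):=\sum_{A\in\mathcal A}\varphi\Big(\frac{A(x)-t}{\eta_A}\Big).
$$
The sum is locally finite, so $\Theta$ is smooth and convex. Moreover, $\partial_t\Theta<0$ wherever $\Theta>0$.

We have $\Theta(x,t)\ge1$ at $t=\max_AA(x)$, and $\Theta(x,t)=0$ at $t=\max_A(A(x)+\eta_A)$. Hence the equation $\Theta(x,t)=1$ has a unique solution $t=h(x)$, which lies between these values. The implicit function theorem shows that $h$ is $C^\infty$. Its epigraph is the convex set $\{\Theta\le1\}$.

Finally, suppose that $A_0(x)>A(x)+\eta_A$ for all $A\ne A_0$. Then $A_0(x)\ge-2$, and these inequalities persist near $x$ by the finiteness assumption on $\mathcal A$. For all nearby $x'$, we obtain $\Theta(x',A_0(x'))=\varphi(0)=1$, so $h(x')=A_0(x')$. ∎
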